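# Max-linear sketches of optimal size: $\ell_\alpha$-norms, Orlicz norms and dominance norms chosen at query time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\{1,\dots,N\}\to[0,\infty)$ be a signal. Stoev and Taqqu showed that $O(\epsilon^{-2}\ln(1/\delta))$ registers of the form $\max_i f(i)Z_j(i)$ determine $\|f\|_{\ell_\alpha}$ within a factor $1\pm\epsilon$, with probability $1-\delta$. Their sketch is built for one exponent $\alpha$. We determine, up to absolute constants, the size needed when the norm is chosen after sketching.

For a set of exponents, the size grows by an explicit packing number of that set. For a scale of classes of Orlicz norms, indexed by $\kappa\in[0,1/4]$, it grows by the factor $\sqrt{\ln N}+\sqrt\kappa\,\ln N$. The smallest class already contains every $\ell_\alpha$ with $1\le\alpha<\infty$, and the largest contains every Orlicz norm. The sketches for these classes can be stored in $O(1)$ bits per register, plus a logarithmic additive term, and still merge exactly under coordinatewise maxima.

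In particular, for signals with values in $\{0,\dots,M\}$, all the $\ell_\alpha$ dominance norms, $1\le\alpha\le\infty$, can be estimated simultaneously from
$$O\big(\epsilon^{-2}\sqrt{\ln N}\,\ln(\delta^{-1}\ln N)+\ln N+\ln\ln M\big)$$
bits, random seed included. The matching lower bounds hold for arbitrary streaming algorithms.

## 1. Introduction and motivation

Suppose that non-negative signals $f_1,f_2,\dots$ are observed at different sites, and that we want a norm of their coordinatewise maximum $f^*=f_1\vee f_2\vee\cdots$. Cormode and Muthukrishnan (2003) called this a *dominance norm*. A natural summary for the purpose is a *max-linear sketch*
$$E_j(f)=\max_{1\le i\le N}f(i)Z_j(i),\qquad 1\le j\le K, \tag{1}$$
whose random multipliers $Z_j(i)\ge0$ do not depend on $f$. Since $E_j(f\vee g)=E_j(f)\vee E_j(g)$, such sketches can be merged, and they can be maintained under updates $f(i):=\max\{f(i),a\}$.

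Stoev and Taqqu (2010) take independent $\alpha$-Fréchet multipliers. Their main result is that $K=O(\epsilon^{-2}\ln(1/\delta))$ registers then suffice for the $\ell_\alpha$-norm, and so for the $\ell_\alpha$ dominance norm. In finite precision they state a bound of $O(\epsilon^{-2}\ln(1/\delta)\ln M\ln(N/\delta))$ bits. The case $\alpha=1$ goes back to Cohen (1997).

A single exponent is now well understood. Pavan and Tirthapura (2007) use $O(\epsilon^{-2}\ln(1/\delta)\ln(NM))$ bits for $\alpha=1$, by a reduction to distinct counting. Distinct counting itself takes $O(\epsilon^{-2}\ln(1/\delta)+\ln N)$ bits (Błasiok 2020), even with exact merging (Karayel 2023). Jayram and Woodruff (2013) proved that the first term is necessary.

Less is known when one summary must serve many norms. The best worst-case bound we know of comes from the multi-objective sample of Cohen (2015). It estimates any sum $\sum_i\Phi(f(i))$ with $\Phi$ monotone from $O(\epsilon^{-2}\ln(1/\delta)\ln N)$ index–value pairs. Cohen, Geri and Pagh (2020) obtain smaller overheads for high moments when the signal is skewed.

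We show that, for the $\ell_\alpha$-norms and an infinite-dimensional class around them, the correct overhead is $\sqrt{\ln N}$, and that the size can be counted in bits. With $k=\epsilon^{-2}\ln(1/\delta)$, and omitting an additive $O(\ln N+\ln\ln M)$, the comparison is as follows.

| Norm chosen at query time from | Cohen (2015) | This paper |
|---|---|---|
| all $\ell_\alpha$, $\alpha\ge1$ | $O(k\ln N)$ pairs | $\Theta(k\sqrt{\ln N})$ bits |
| Orlicz norms with $\ln\Phi(e^x)$ convex | $O(k\ln N)$ pairs | $\Theta(k\sqrt{\ln N})$ bits |
| all Orlicz norms | $O(k\ln N)$ pairs | $\Theta(k\ln N)$ bits |

The construction has two steps. First, the logarithm of a Stoev–Taqqu register is $\max_i\{\ln f(i)+G_i/\alpha\}$, with $G_i$ standard Gumbel. On the relevant range, every line $g\mapsto g/\alpha$, $\alpha\ge1$, is within $\eta$ of the upper envelope of $O(\sqrt{\ln N/\eta})$ parabolas. Only the heights of these parabolas depend on $\alpha$. One register per parabola therefore reproduces the Stoev–Taqqu register for every exponent. Second, we compute most copies crudely and only a few accurately, so that the precision $\eta$ costs only a constant factor.

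Several ingredients are borrowed. Approximation by maxima of parabolas is used in max-plus numerical analysis (Fleming and McEneaney 2000). Combining accuracies is the multilevel Monte Carlo method (Heinrich 2001; Giles 2008). Woodruff, Xie and Zhou (2026) also apply telescoping to max-stable estimators, for one exponent and additive updates. The analogue of a Fréchet multiplier for one fixed Orlicz norm appears in Andoni, Nguyen, Nikolov, Razenshteyn and Waingarten (2017). Our encoding of registers follows the idea behind entropy bounds for convex functions (Bronshtein 1976). We save random bits by the median-of-averages scheme of Bellare, Goldreich and Goldwasser (1993).

Section 2 gives the sketches, Section 3 their finite-precision form, and Section 4 the lower bounds. Proofs are collected in the Appendix.

## 2. Approximating $\ell_\alpha$-norms and Orlicz norms

Throughout, $N\ge3$, $L=\ln N$, $1/N\le\epsilon\le1/3$ and $0<\delta\le1/3$. Implied constants, and those written $c$ and $C$, are absolute. The zero signal is recognized from its registers, so we assume $f\ne0$. We write $x_i=\ln f(i)\in[-\infty,\infty)$ and $F_\alpha(f)=\sum_if(i)^\alpha$.

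Let $A$ be a non-empty set of exponents contained in $[a,aN]$ for some $a>0$. Define $m(A)$ as the largest integer $m$ such that $A$ contains $m$ points whose logarithms are pairwise at least $m/L$ apart. Then $m(A)\le L+1\le2L$. A single point has $m(A)=1$, and
$$m([a,b])\asymp1+\sqrt{L\ln(b/a)}.$$

**Theorem 1.** *Let $m=m(A)$. There are max-linear sketches and estimators $\widehat F_\alpha$ with the following properties, for every $f$.*

**(i)** *With $K=O(m\epsilon^{-2}\ln(1/\delta))$, for each $\alpha\in A$,*
$$\mathbb P\{|\widehat F_\alpha/F_\alpha(f)-1|\le\epsilon\}\ge1-\delta.$$

**(ii)** *With $K=O(m\epsilon^{-2}\ln(m/\delta))$,*
$$\mathbb P\{|\widehat F_\alpha/F_\alpha(f)-1|\le\epsilon\ \text{ for all }\alpha\in A\}\ge1-\delta.$$

For a single exponent this recovers the bound of Stoev and Taqqu.

By an *Orlicz function* we mean a convex, strictly increasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. The norm $\|f\|_\Phi$ is the number $t$ with $\sum_i\Phi(f(i)/t)=1$. Put
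$$\chi_\Phi(g)=-\ln\Phi^{-1}(e^{-g}),\qquad \mathcal C_\kappa=\{\Phi:\ \chi_\Phi(g)+\kappa g^2/2\text{ is convex}\}.$$
The class $\mathcal C_0$ consists of the Orlicz functions with $\ln\Phi(e^x)$ convex. It contains $t^\alpha$ and $e^{t^\alpha}-1$ for $\alpha\ge1$, and it is closed under sums, products and maxima. Every Orlicz function belongs to $\mathcal C_{1/4}$ (see the Appendix).

**Theorem 2.** *There are max-linear sketches and estimators with the following properties, for every $f$.*

**(i)** *Let $0\le\kappa\le1/4$. With*
$$K=O\big((\sqrt L+\sqrt\kappa\,L)\,\epsilon^{-2}\ln(1/\delta)\big),$$
*one sketch satisfies, for each $\Phi\in\mathcal C_\kappa$,*
$$\mathbb P\{|\widehat\ell_\Phi/\|f\|_\Phi-1|\le\epsilon\}\ge1-\delta.$$

**(ii)** *With $K=O(\sqrt L\,\epsilon^{-2}\ln(L/\delta))$,*
$$\mathbb P\{|\widehat\ell_\alpha/\|f\|_{\ell_\alpha}-1|\le\epsilon\ \text{ for all }\alpha\in[1,\infty]\}\ge1-\delta.$$

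*The same construction serves both theorems.* Let $T=20L$ and $\zeta=\epsilon/(100T^2)$. A random vector $G$ taking finitely many values in $[-T,T]^N$ is *admissible* if
$$\Big|\mathbb P\{G_i\le z_i\text{ for all }i\}-\exp\Big(-\sum_ie^{-z_i}\Big)\Big|\le\zeta\qquad\text{for all }z_i\in(-\infty,\infty]. \tag{2}$$
Lemma 2 supplies such vectors.

Let $m=m(A)$ for Theorem 1, and $m=\sqrt{L+2\kappa L^2}$ for Theorem 2, with $\kappa=0$ in part (ii). Put $h=L/m$. For Theorem 2 we use the kernel
$$\phi(u)=-u^2/(2h^2).$$
For Theorem 1 we use the kernel $\phi$ constructed in Lemma 1(b). The registers of *level* $p\ge0$, on the logarithmic scale, are
$$Y_b=\max_i\{x_i+\phi(b+G_i)\},\qquad b\in\Gamma_p:=2^{-p}h\,\mathbb Z\cap[-30L,30L].$$
Each $e^{Y_b}$ has the form (1).

For a large absolute constant $C_0$, set
$$n=\lceil C_0\epsilon^{-2}\rceil,\qquad n_p=\lceil2^{-3p/2}n\rceil,\qquad p^*=\lceil\log_2(40/\epsilon)\rceil.$$
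Take pairwise independent copies $G^{(1)},\dots,G^{(n)}$ of an admissible vector. For each $p\le p^*$, the *basic sketch* stores the level-$p$ registers of the first $n_p$ copies. Its size is
$$\sum_{p\le p^*}n_p|\Gamma_p|=O\Big(m\sum_{p\le p^*}(2^{-p/2}n+2^p)\Big)=O(m\epsilon^{-2}). \tag{3}$$

A query is described by a function $\chi$. This is $\chi_\Phi$ for an Orlicz norm, and $\chi(g)=sg$ with $s=1/\alpha$ for $\ell_\alpha$. From each stored level we compute
$$R_p=\max_{b\in\Gamma_p}\{Y_b+c_b(\chi)\},\qquad c_b(\chi)=\min_{|g|\le T}\{\chi(g)-\phi(b+g)\}.$$
For a function $\theta$, define the multilevel average
$$\mathcal M[\theta]=\frac1n\sum_{l\le n}\theta(R_0^{(l)})+\sum_{p=1}^{p^*}\frac1{n_p}\sum_{l\le n_p}\big(\theta(R_p^{(l)})-\theta(R_{p-1}^{(l)})\big).$$
Its expectation is $\mathbb E\,\theta(R_{p^*})$.

We estimate $\ln\|f\|_{\ell_{1/s}}$ by
$$\widehat\lambda(s)=\mathcal M[\mathrm{id}]-\gamma s, \tag{4}$$
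where $\gamma$ is Euler's constant. For an Orlicz norm, let $\tau=\epsilon/4$ and $\theta_z(y)=\tau^{-1}\int_z^{z+\tau}1\{y\le u\}\,du$. We estimate $\ln\|f\|_\Phi$ by
$$\widehat\lambda_\Phi=\min\{z\in\tau\mathbb Z:\ z\ge R_0^{(1)}-5,\ \ \mathcal M[\theta_z]\ge1/e\}. \tag{5}$$
The full sketch consists of $r$ basic sketches, and reports the median of their estimates.

## 3. Approximating dominance norms in finite precision

By max-linearity, Theorems 1 and 2 apply to $f^*$ when only the sketches of $f_1,f_2,\dots$ are available. The registers of Theorem 2 can moreover be compressed without losing this property.

**Theorem 3.** *Let signals take values in $\{0,\dots,M\}$, $M\ge4$, and let $K$ denote the bound in either part of Theorem 2. The guarantee of that part is achieved by a summary that occupies*
$$O(K+\ln N+\ln\ln M)$$
*bits in the worst case, including all random bits. For every seed, the summary of $f\vee g$ is computed exactly from the summaries of $f$ and $g$. The guarantee therefore holds for the dominance norms of any number of signals, merged in any order.*

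**Remarks.**

- An update is a merge with a signal that has one non-zero entry. The theorem counts the bits kept between updates. We do not optimize update time or temporary workspace.
- Let $M$ be polynomial in $N$ and let $\delta$ be fixed. Then $O(\epsilon^{-2}\sqrt{\ln N}+\ln N)$ bits answer a query for any norm in $\mathcal C_0$. The bound of Stoev and Taqqu for one exponent is $O(\epsilon^{-2}\ln^2N)$.
- Stoev and Taqqu also consider the distance $\sum_i|f(i)^\alpha-g(i)^\alpha|=2F_\alpha(f\vee g)-F_\alpha(f)-F_\alpha(g)$. Theorem 1(ii) estimates it within $4\epsilon F_\alpha(f\vee g)$, for all $\alpha\in A$ at once, with probability at least $1-3\delta$.

## 4. Lower bounds

In a *one-way protocol*, Alice holds $f$, Bob holds $g$, and they share unlimited randomness. Alice sends one message, after which Bob answers queries about $f\vee g$. Every streaming algorithm for dominance norms gives such a protocol.

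**Theorem 4.** *There is an absolute $c_0>0$ such that the following holds whenever $\epsilon,\delta\le c_0$ and $\epsilon^{-2}\ln(2L/\delta)\le\sqrt N$. Each of the four bounds on $K$ in Theorems 1 and 2 is, up to an absolute constant, a lower bound on*

**(a)** *the number of real-valued registers of any max-linear sketch with the corresponding guarantee, even if the estimator knows the multipliers;*

**(b)** *the worst-case number of bits sent by any one-way protocol with that guarantee.*

*For Theorem 2, signals with values in $\{0,\dots,N\}$ suffice.*

**Remark.** The additive terms in Theorem 3 are also necessary. An algorithm that stores its own random bits needs $\Omega(\ln N)$ bits to count distinct elements (Alon, Matias and Szegedy 1999). It needs $\Omega(\ln\ln M)$ bits to tell apart the one-entry signals with values $1,2,4,\dots$. So Theorem 3 is optimal in every term when $M\ge N$ and the hypotheses of Theorem 4 hold.

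## Appendix

### Background on Orlicz functions and Gumbel maxima

- The concave function $\Phi^{-1}(y)$ is an infimum of functions $c+c'y$ with $c,c'\ge0$. Hence $\chi_\Phi$ is a supremum of functions $-\ln(c+c'e^{-g})$. These have first derivative in $[0,1]$ and second derivative at least $-1/4$. So $\chi_\Phi$ is non-decreasing and 1-Lipschitz, and $\Phi\in\mathcal C_{1/4}$.

- For a query $\chi$, let $R=\max_i\{x_i+\chi(G_i)\}$. Put $\omega=s$ in the setting of Theorem 1, and $\omega=1$ in that of Theorem 2. Exchanging the maxima over $b$ and $i$ and applying Lemma 1 gives $R-\omega4^{-p}\le R_p\le R$. To leave room for rounding, we use only
$$R-2\omega4^{-p}\le R_p\le R. \tag{6}$$

- If $\chi=\chi_\Phi$, then $R\le z$ exactly when $G_i\le-\ln\Phi(f(i)e^{-z})$ for all $i$. By (2),
$$|\mathbb P\{R\le z\}-e^{-\Sigma(z)}|\le\zeta,\qquad \Sigma(z):=\sum_i\Phi(f(i)e^{-z}). \tag{7}$$

- Let $\chi(g)=sg$ with $s>0$, let $\lambda(s)=\ln\|f\|_{\ell_{1/s}}$, and put $V=(R-\lambda(s))/s$. By (2), the distribution function of $V$ is within $\zeta$ of the Gumbel function $\exp(-e^{-z})$. Also $|V|\le2T$, because $0\le\lambda(s)-\max_ix_i\le sL$. The Gumbel law has mean $\gamma$ and second moment below 2. Integrating the tails gives $|\mathbb EV-\gamma|\le4T\zeta+2e^{-2T}$ and $\mathbb EV^2\le2+8T^2\zeta$. Therefore
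$$|\mathbb ER-\gamma s-\lambda(s)|\le s\epsilon/8,\qquad \operatorname{Var}R\le3s^2. \tag{8}$$
This also holds for $s=0$, where $R=\ln\|f\|_{\ell_\infty}$.

### Proofs for Section 2

**Proof of Theorem 1 and of Theorem 2(ii).** Let $S=\{1/\alpha:\alpha\in A\}$ in the first case and $S=[0,1]$ in the second. We cover $S$ by $O(m^2)$ intervals $J$, called cells. Each has a number $\omega_J$ such that
$$|J|\le\omega_J/L,\qquad \omega_J\le\omega\le2\omega_J\ \text{ on }J.$$
For $S=[0,1]$, take intervals of length $1/L$. In the first case, take intervals $[s_0,(1+1/L)s_0]$, whose logarithmic length is at least $1/(2L)$. The proof of Lemma 1(b) covers $\ln S$ by $m$ intervals of length $4m/L$, so $8m^2$ cells suffice.

Fix a cell $J$ and regard $R_p$ as a function of $s$. It is $T$-Lipschitz, because every $c_b$ is. Let $D_0=R_0$ and $D_p=R_p-R_{p-1}$. Let $\bar D_p$ be the average of the $n_p$ copies of $D_p-\mathbb ED_p$. By (6), (8) and pairwise independence,
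$$\|\bar D_p(s)\|_2\le C\omega_J4^{-p}n_p^{-1/2}\quad(s\in S\cap J),\qquad \|\bar D_p'(s)\|_2\le2Tn_p^{-1/2}\quad(\text{a.e. }s),$$
where $\|\cdot\|_2$ denotes the root mean square.

Cut $J$ into $4^p$ equal intervals. If one of them, $I$, contains a point $s_I\in S$, then
$$\Big\|\sup_I|\bar D_p|\Big\|_2\le\|\bar D_p(s_I)\|_2+\int_I\|\bar D_p'(s)\|_2\,ds\le C\omega_J4^{-p}n_p^{-1/2}.$$
Summing the squares over these intervals costs a factor $2^p$. Summing over the levels then gives
$$\Big\|\sup_{S\cap J}|\widehat\lambda-\mathbb E\widehat\lambda|\Big\|_2\le\frac{C\omega_J}{\sqrt n}\sum_{p\ge0}2^{-p}2^{3p/4}\le\frac{C\omega_J}{\sqrt n}.$$

By (6) and (8), the bias of (4) is at most $2\omega4^{-p^*}+s\epsilon/8\le\omega\epsilon/4$. For $C_0$ large, Chebyshev's inequality shows that, with probability at least $0.9$,
$$|\widehat\lambda(s)-\lambda(s)|\le\omega\epsilon/2\qquad\text{for all }s\in S\cap J. \tag{9}$$

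The pointwise median satisfies (9) whenever more than half of the $r$ basic sketches do. For independent sketches this fails with probability at most $2e^{-cr}$. Take $r=O(\ln(1/\delta))$ for one cell, or $r=O(\ln(m/\delta))$ for all cells. Then $\widehat F_\alpha=\exp(\alpha\widehat\lambda(1/\alpha))$, respectively $\widehat\ell_\alpha=\exp\widehat\lambda(1/\alpha)$, is correct within a factor $e^{\pm\epsilon/2}$. The sizes follow from (3). $\square$

**Proof of Theorem 2(i).** Let $\lambda=\ln\|f\|_\Phi$ and $H=e^{-\Sigma}$. The function $\Sigma$ is convex and decreasing, with $\Sigma(\lambda)=1$. Convexity of $\Phi$ gives $\Sigma(\lambda+t)\le e^{-t}$ and $\Sigma(\lambda-t)\ge e^t$ for $t\ge0$.

Put $\sigma(u)=\min\{1,|\Sigma(u)-1|\}$. If $|u-\lambda|\ge d>0$ and $t\ge0$, then
$$\sigma(u)\ge\frac{\min\{1,d\}}2,\qquad \Big|H(u)-\frac1e\Big|\ge\frac{\sigma(u)}5,\qquad H(u+t)-H(u)\le\Big(1+\frac td\Big)\sigma(u). \tag{10}$$
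The first two inequalities follow directly from the facts above. For the third, the increment of $H$ is at most $\min\{1,\Sigma(u)-\Sigma(u+t)\}$. Comparison with the chord of $\Sigma$ between $u$ and $\lambda$ gives $\Sigma(u)-\Sigma(u+t)\le(1+t/d)|\Sigma(u)-1|$.

Call $z\in\tau\mathbb Z$ a *test point* if the distance $d$ from $[z,z+\tau]$ to $\lambda$ lies in $[\tau,10]$. Let $\bar\sigma$ be the average of $\sigma$ over that interval. By (10), $\bar\sigma\ge\max\{\epsilon/8,d/20\}$.

The function $\theta_z$ is $1/\tau$-Lipschitz. By (6) and (7), $\mathbb E\mathcal M[\theta_z]$ differs from the average of $H$ over $[z,z+\tau]$ by at most
$$\zeta+2\cdot4^{-p^*}/\tau\le\epsilon/80.$$
Hence $\mathbb E\mathcal M[\theta_z]-1/e$ has the sign of $z-\lambda$ and absolute value at least $\bar\sigma/10$.

Next we bound the variance. For $p\ge1$, let $t=8\cdot4^{-p}$ and $D=\theta_z(R_p)-\theta_z(R_{p-1})$. Both terms of $D$ lie between $\theta_z(R)$ and $\theta_z(R-t)$. Thus $|D|\le\min\{1,t/\tau\}$, and by (7) and (10),
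$$\mathbb E|D|\le\frac1\tau\int_z^{z+\tau}\mathbb P\{u<R\le u+t\}\,du\le\Big(1+\frac td\Big)\bar\sigma+2\zeta\le2\Big(1+\frac td\Big)\bar\sigma.$$
It follows that $\mathbb ED^2\le2\bar\sigma\big((t/\tau)^{7/8}+t/d\big)$. At level zero the variance is at most $1\le20\bar\sigma/d$. We add the standard deviations of the level averages. Since $\sum_p2^{3p/4}2^{-7p/8}<\infty$, this gives
$$\operatorname{Var}\mathcal M[\theta_z]\le\frac{C\bar\sigma}n\Big(\tau^{-7/8}+\frac1d\Big).$$

By Chebyshev's inequality, $\mathcal M[\theta_z]-1/e$ fails to have the sign of $z-\lambda$ with probability at most $Cn^{-1}(\tau^{-7/8}d^{-1}+d^{-2})$. On each side of $\lambda$, the $k$-th test point has $d\ge k\tau$. The probability that some test point fails is therefore at most
$$\frac Cn\big(\tau^{-15/8}\ln(1/\tau)+\tau^{-2}\big)\le0.05,$$
for $C_0$ large.

By (6) and (7), $R_0^{(1)}\in[\lambda-4,\lambda+5]$ except with probability at most $e^{-5}+\exp(-e^2)+2\zeta<0.01$. On this event the search in (5) starts in $[\lambda-9,\lambda]$. If no test point fails, it rejects every $z\le\lambda-2\tau$ and stops no later than the grid point in $[\lambda+\tau,\lambda+2\tau)$.

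So $|\widehat\lambda_\Phi-\lambda|\le\epsilon/2$ with probability at least $0.9$. Take the median of $O(\ln(1/\delta))$ copies, exponentiate, and use (3). $\square$

### Proof for Section 3

**Proof of Theorem 3.** At level $p$ we keep the integers $\lfloor4^pY_b\rfloor$. We also keep $\lfloor\max_ix_i\rfloor$, once for the whole summary, in $O(\ln\ln M)$ bits. The zero signal has a special symbol. The floor function commutes with maxima, so merging is exact.

Replacing $Y_b$ by $4^{-p}\lfloor4^pY_b\rfloor$ lowers $R_p$ by at most $4^{-p}$ and keeps it $T$-Lipschitz in $s$. Thus (6) holds, and the preceding proofs apply.

Fix one copy and one level. Put $k=2^pm$, and write $y_t=4^pY_b$ for $b=t2^{-p}h$, where $|t|\le30k$. Then
$$y_t=\max_i\Big\{4^px_i-\tfrac12\big(t+2^pG_i/h\big)^2\Big\},\qquad |2^pG_i/h|\le20k.$$
Hence $|y_{t+1}-y_t|\le50k$. Moreover $y_t+t^2/2$ is a maximum of affine functions of $t$, so the second differences of $y_t$ are at least $-1$. Those of $\lfloor y_t\rfloor$ are then at least $-2$. Consequently,
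$$\lfloor y_{t+1}\rfloor-\lfloor y_t\rfloor+2t$$
is a non-decreasing sequence of $O(k)$ integers, each of size $O(k)$. Its first term and its increments can be written in unary in $O(k)$ bits.

The remaining integer $\lfloor y_0\rfloor-4^p\lfloor\max_ix_i\rfloor$ has size $O(k^2)$ and is written in binary. So the level takes $O(2^pm)$ bits, for every signal and every seed. By (3), all the registers take $O(K)$ bits.

It remains to count the random bits. By Lemma 2, an admissible vector needs a seed of $d=O(L+\ln^{3/2}(1/\epsilon))$ bits, and we may assume $2^d\ge n$. Choose $u,v$ uniformly in $GF(2^d)$ and use the seeds $u+lv$, for $n$ distinct field elements $l$. These seeds are uniform and pairwise independent, so a basic sketch needs $2d$ random bits.

For the $r$ basic sketches we use a walk on an explicit constant-degree expander. It produces $r$ strings of length $2d$ from $2d+O(r)$ random bits. For any set of density at most $0.1$, the probability that half or more of the strings lie in it is at most $2e^{-cr}$ (Gillman 1998). This is the only property used in taking medians. Finally, $2d+O(r)=O(K+L)$. $\square$

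### Proof for Section 4

**Proof of Theorem 4.** An $\epsilon$-estimate of $\|f\|_{\ell_\alpha}$ gives a $3\epsilon$-estimate of $F_\alpha(f)$ for $\alpha\in[1,2]$, and $m([1,2])\asymp\sqrt L$. So the claims for Theorem 2(ii), and for Theorem 2(i) with $\kappa\le1/L$, follow from those for Theorem 1. Two cases remain: a set $A$ of exponents, and a class $\mathcal C_\kappa$ with $\kappa>1/L$.

*Step 1: the signals.* We shall choose integers $q\ge2$, $m_0\ge1$ and $\nu\le\sqrt N/2$ with $q^{m_0-1}\le\sqrt N$. Block $j\le m_0$ consists of $\nu$ groups of $q^{m_0-j}$ indices each, and has a value $v_j$. At most $N$ indices are used.

For a binary $m_0\times\nu$ matrix $X$, the signal $f_X$ equals $v_jX_{ju}$ on group $u$ of block $j$, and vanishes elsewhere. Given matrices $X,X',B$, put
$$\Delta_j=|X_j\vee B_j|-|X'_j\vee B_j|,$$
where $|\cdot|$ counts the ones in a row. We construct $m_0$ queries with the following property.

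> $(*)$ Suppose that one number is an $\epsilon$-correct answer to query $j$ for both $f_X\vee f_B$ and $f_{X'}\vee f_B$. If these signals agree outside block $j$, then $|\Delta_j|\le26\epsilon\nu$. For a set of exponents, the same conclusion holds whenever $|\Delta_j|=\max_l|\Delta_l|$.

*Step 2: a set of exponents.* Let $m=m(A)$ and $m_0=\lceil m/20\rceil$. Choose $\alpha_1<\dots<\alpha_{m_0}$ in $A$ with logarithmic gaps at least $m/L$. Query $j$ is $F_{\alpha_j}$. Since $m\le2L$,
$$\frac{\alpha_{j+1}-\alpha_j}{\alpha_{j+1}+\alpha_j}\ge\tanh\frac m{2L}\ge\frac m{3L}.$$
Let $q=\lceil e^{9L/m}\rceil$ and $D=\ln q\le10L/m$. Then $q^{m_0-1}\le\sqrt N$. Define
$$t_1=\ln\max\{1,\alpha_{m_0}\},\qquad t_{j+1}=t_j+\frac{2D}{\alpha_j+\alpha_{j+1}},\qquad v_j=\lceil e^{t_j}\rceil.$$
For $A=[1,2]$, these values are at most $\lceil2\sqrt N\rceil\le N$.

One group of block $l$ contributes $w_l(\alpha)=q^{m_0-l}v_l^\alpha$ to $F_\alpha$. Without the ceilings we would have
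$$\ln\frac{w_{l+1}(\alpha)}{w_l(\alpha)}=D\Big(\frac{2\alpha}{\alpha_l+\alpha_{l+1}}-1\Big).$$
This is at least $3$ for $\alpha\ge\alpha_{l+1}$, and at most $-3$ for $\alpha\le\alpha_l$. The ceilings multiply each $w_l(\alpha_j)$ by a factor in $[1,e]$. Hence
$$\sum_{l\ne j}w_l(\alpha_j)\le\frac{2e}{e^3-1}\,w_j(\alpha_j)\le\frac13\,w_j(\alpha_j).$$

Both values of $F_{\alpha_j}$ in $(*)$ are thus at most $\frac43\nu w_j(\alpha_j)$. They share an $\epsilon$-correct answer, so they differ by at most $\frac83\epsilon\nu w_j(\alpha_j)$. If $|\Delta_j|$ is maximal, they differ by at least $\frac23|\Delta_j|w_j(\alpha_j)$. So $|\Delta_j|\le4\epsilon\nu$, which proves $(*)$.

*Step 3: the class $\mathcal C_\kappa$.* Let $q$ be the least power of 4 with $D=\ln q\ge12/\sqrt\kappa$. Then $D\le13/\sqrt\kappa$. Take
$$m_0=\lceil L/(2D)\rceil\ge L\sqrt\kappa/26,\qquad v_j=q^{(j-1)/2},\qquad g_j=\ln(\nu q^{m_0-j}).$$
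Let $\beta$ be the even convex function with $\beta(0)=0$ and $\beta'(u)=\min\{\kappa u/2,1/4\}$ for $u\ge0$. Then $\beta(D)\ge D\beta'(D)/2\ge3$, so $\beta(kD)\ge3|k|$ for integers $k$.

Query $j$ is the norm whose function $\Phi_j$ is given by $\Phi_j(e^{-\chi_j(g)})=e^{-g}$, where
$$\chi_j(g)=-\ln v_j+\tfrac12(g-g_j)-\beta(g-g_j).$$
We have $\chi_j'\in[1/4,3/4]$ and, almost everywhere, $\chi_j''\ge-\kappa/2\ge-1/8$. The derivative of $\Phi_j^{-1}$ at $e^{-g}$ is $\chi_j'(g)e^{g-\chi_j(g)}$. This increases with $g$, because $\chi_j''+\chi_j'(1-\chi_j')>0$. So $\Phi_j$ is convex and belongs to $\mathcal C_\kappa$. The bound $\chi_j'\ge1/4$ gives $\Phi_j(ct)\le c^4\Phi_j(t)$ for $c\ge1$.

Since $\chi_j(g_l)=-\ln v_l-\beta((j-l)D)$, convexity of $\Phi_j$ yields
$$e^{g_l}\Phi_j(v_l)\le e^{-3|j-l|},\qquad\text{with equality for }l=j.$$
Summing over $l$ shows that every $f_X$ has $\Phi_j$-norm at most $4/3$.

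Let $f,f'$ be the two signals in $(*)$, labelled so that their norms satisfy $t\ge t'$. We may assume $t>0$. Then $t'/t\ge1-2\epsilon$, so $\sum_i\Phi_j(f'(i)/t)\ge1-8\epsilon$. Subtracting this from $\sum_i\Phi_j(f(i)/t)=1$ gives
$$8\epsilon\ge|\Delta_j|\,q^{m_0-j}\,\Phi_j(v_j/t)\ge(3/4)^4\,|\Delta_j|/\nu.$$
This proves $(*)$.

*Step 4: short messages confuse distant inputs.* Give Alice $f_X$ with $X$ uniform. Let $\xi$ comprise all the randomness of the protocol, and let $\Pi$ be her message. Write $\mathsf H$ for entropy in bits. We claim that $\mathsf H(\Pi\mid\xi)\le2K$.

In case (b), with messages of at most $K$ bits, this is clear. In case (a), the message is the sketch. Given $\xi$, each register is the largest of certain fixed numbers, one per group, taken over the groups where $X$ is 1. Order the groups by these numbers, from largest to smallest. The register is determined by the position of the first 1, a truncated geometric variable of entropy at most 2.

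Suppose that $\nu\ge20$ and $K\le m_0\nu/40$. Let $X'$ be a conditionally independent copy of $X$ given $(\Pi,\xi)$. Then $(X',\xi)$ has the same law as $(X,\xi)$, both inputs produce the same message, and
$$\sum_j\mathsf H(X_j\mid X'_j)\ge\mathsf H(X\mid X')\ge\mathsf H(X\mid\Pi,\xi)\ge0.95\,m_0\nu.$$

Call row $j$ *far* if $X_j$ and $X'_j$ differ in at least $\nu/10$ places. A Hamming ball of radius $\nu/10$ has at most $2^{\nu/2}$ points, so
$$\mathsf H(X_j\mid X'_j)\le1+\tfrac\nu2\big(1+\mathbb P\{j\text{ is far}\}\big).$$
The expected fraction of far rows is therefore at least $1/2$.

*Step 5: Bob separates distant inputs.* A sum $W_d$ of $d$ independent random signs satisfies the standard binomial bound $\mathbb P\{W_d>t\}\ge c_1e^{-C_1t^2/d}$ for $0\le t\le d/2$.

Fix $X,X'$ and a far row $j$, and let $B_j$ be uniform. Then $\Delta_j$ is a constant plus $W_d/2$, with $d\ge\nu/10$. By symmetry of $W_d$, for $c_0$ small,
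$$\mathbb P\{|\Delta_j|>26\epsilon\nu\}\ge\pi:=c_1e^{-C_2\epsilon^2\nu},$$
where $C_2\ge1$ is absolute.

Let $\eta=\delta$ for a single query and $\eta=\delta/m$ for the simultaneous guarantee. Choose
$$\nu=\lfloor\ln(1/\eta)/(2C_2\epsilon^2)\rfloor.$$
The hypotheses give $20\le\nu\le\sqrt N/2$, and $\pi\ge c_1\sqrt\eta$. Bob's input $f_B$ will be independent of $(X,X',\xi)$. He answers identically for $X$ and $X'$, and the probability that he is wrong for at least one of them is at most $2\delta$.

For a single query, fix a row $j$ that is far with probability at least $1/2$. Let $B_j$ be uniform and fill the other rows of $B$ with ones. By $(*)$,
$$2\delta\ge\pi/2\ge c_1\sqrt\delta/2.$$

For the simultaneous guarantee, let all of $B$ be uniform. If $k$ rows are far, then $\max_j|\Delta_j|>26\epsilon\nu$ with probability at least
$$1-(1-\pi)^k\ge\frac k{2m_0}\min\{1,m_0\pi\}.$$
Apply $(*)$ to a maximizing row and use $m_0\ge m/20$. This gives
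$$2\delta\ge\tfrac14\min\{1,c_1\sqrt\delta/20\}.$$

Both conclusions are false for $c_0$ small. Hence $K>m_0\nu/40$, which is the stated bound in each case. $\square$

### Auxiliary lemmas

**Lemma 1.** *For all $p\ge0$ and $|g|\le T$,*
$$\chi(g)-\omega4^{-p}\le\max_{b\in\Gamma_p}\{\phi(b+g)+c_b(\chi)\}\le\chi(g)$$
*in each of the following cases.*

**(a)** *$h^{-2}=1/L+2\kappa$, $\phi(u)=-u^2/(2h^2)$ and $\omega=1$. The function $\chi$ is non-decreasing and 1-Lipschitz, and $\chi(g)+\kappa g^2/2$ is convex.*

**(b)** *$h=L/m(A)$, $\chi(g)=sg$ with $1/s\in A$, and $\omega=s$. The kernel $\phi$ depends only on $A$ and $N$.*

*Proof.* The upper bound follows from the definition of $c_b$.

(a) Fix $g$. There is a slope $s\in[0,1]$ with $\chi(g+t)\ge\chi(g)+st-\kappa t^2/2$ for all $t$. Since $h^2\le L$, some $b\in\Gamma_p$ lies within $2^{-p}h/2$ of $-g-sh^2$. Then $\phi'(b+g)=s+e_0$ with $|e_0|\le2^{-p}/(2h)$. Using $\kappa\le1/(2h^2)$, we get for all $t$
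$$\big[\chi(g+t)-\phi(b+g+t)\big]-\big[\chi(g)-\phi(b+g)\big]\ge-e_0t+\frac{t^2}{4h^2}\ge-e_0^2h^2\ge-4^{-p}.$$
So $c_b(\chi)\ge\chi(g)-\phi(b+g)-4^{-p}$.

(b) Let $m=m(A)$ and $S=\{1/\alpha:\alpha\in A\}$. By the definition of $m$, a maximal $(m+1)/L$-separated subset of $\ln S$ has at most $m$ points. The intervals of radius $2m/L$ about these points cover $\ln S$.

Let $U$ be the union of the closed intervals of radius $3m/L$ about the same points. Then $U$ contains the $1/h$-neighbourhood of $\ln S$, and its length satisfies $h^2|U|\le6L$. Let $v(u)$, for $0\le u\le h^2|U|$, traverse $U$ downwards at speed $h^{-2}$, jumping over the gaps. Extend $v$ by constants, and put
$$\phi(u)=\int_0^ue^{v(t)}\,dt.$$
This kernel is concave.

For $s\in S$ there is a point $u_s\in[0,6L]$ with $v(u)=\ln s-(u-u_s)/h^2$ for $|u-u_s|<h$. Thus $\phi(u)-su$ attains its maximum $\psi$ at $u_s$, and $c_b(\chi)\ge-sb-\psi$. Since $h\ge1/2$,
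$$|\phi'(u)-s|\le2s|u-u_s|/h^2\qquad\text{for }|u-u_s|\le h/2.$$
Choose $b\in\Gamma_p$ with $|b+g-u_s|\le2^{-p}h/2$. Integrating gives $\phi(b+g)-s(b+g)\ge\psi-s4^{-p}$. Hence $\phi(b+g)+c_b(\chi)\ge sg-s4^{-p}$. $\square$

**Lemma 2.** *An admissible vector can be generated explicitly from $O(L+\ln^{3/2}(1/\epsilon))$ random bits.*

*Proof.* Let $Q=N^{19}$. For $k_i\in\{1,\dots,Q\}$, put $G_i=-\ln\ln\big(Q/(k_i-\frac12)\big)$. Then $|G_i|\le\ln(2Q)\le T$.

If the $k_i$ are independent and uniform, each marginal distribution function is within $1/(2Q)$ of the Gumbel one. The error in (2) is then at most $N/(2Q)\le\zeta/2$.

The event in (2) is a product set in $\{1,\dots,Q\}^N$. Lu (2002) gives an explicit generator, with seed length $O(\ln Q+\ln N+\ln^{3/2}(1/\zeta))$, that preserves the probability of every product set within $\zeta/2$. Use it to generate the $k_i$. $\square$
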